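# How Far Split Knockoffs Can Be Improved: Sharp Power Limits under Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Split Knockoffs control the false discovery rate (FDR) when selecting the nonzero entries of $\gamma^*=D\beta^*$, for any $m\times p$ matrix $D$. They do so by relaxing the constraint $\gamma^*\in\operatorname{range}(D)$. We construct examples in which this constraint is very informative but, under cryptographic assumptions, useless to efficient procedures.

The design is orthogonal, and there are $k\asymp m^\alpha$ nonnulls of size $a\sigma/\sqrt n$, with $0<\alpha<1$. For a random Parseval frame with $m-p\le 9k$, exhaustive search has finite-sample FDR control and power tending to one once $a\gg k^{-1/4}$. This rate is optimal at FDR levels below $1/2$. Assuming quasi-polynomial hardness of learning with errors, every efficient procedure satisfies
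$$\mathrm{Power}\le \Phi(b)+\{1-\Phi(b)\}\,\mathrm{FDR}+o(1)\qquad\text{at } a=\sqrt{2\log(m/k)}+b .$$
A suitably tuned Split Knockoff+ attains power $\Phi(b)$ at every fixed nominal level. For nonnegative effects, we obtain the same power limit from one-way functions alone, for deterministic matrices that the procedure may preprocess without restriction.

## 1 Introduction

Edges in images, change points and differences between brain regions are all nonzero linear contrasts of a regression parameter. Selecting them leads to the *transformational sparsity* model
$$y=X\beta^*+\varepsilon,\qquad \gamma^*=D\beta^*,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$
with $X\in\mathbb R^{n\times p}$ and $D\in\mathbb R^{m\times p}$. Write $S_1=\operatorname{supp}(\gamma^*)$. A selector $\hat S$ is judged by
$$\mathrm{FDR}=\mathbb E\,\frac{|\hat S\setminus S_1|}{|\hat S|\vee1},\qquad \mathrm{Power}=\mathbb E\,\frac{|\hat S\cap S_1|}{|S_1|}.$$
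Fix $q\in(0,1)$. We call $\hat S$ *valid* if $\mathrm{FDR}\le q$ for all $\beta^*$ and $\sigma$.

Building on Barber and Candès (2015), Cao, Sun and Yao (2024a) introduced Split Knockoff+, which is valid for every $D$ given enough samples. When $m>p$, the vector $\gamma^*$ lies in a proper subspace, and their method replaces this constraint by a quadratic penalty. Together with sparsity, however, the exact constraint may rule out almost every support. Could a better method turn this information into power?

**Example.** Let $X^TX=nI_p$ and $D^TD=I_p$, with $k\approx\sqrt m$ nonnulls of size $a\sigma/\sqrt n$. If $D$ is square, (1) is the normal means problem, and selection requires $a\approx\sqrt{\log m}$. We construct a matrix with at most $9k$ extra rows for which $a\gg m^{-1/8}$ suffices. The two thresholds differ by a factor of order $m^{1/4}\log m$ in sample size. Yet if learning with errors (LWE) is hard in the sense of Assumption 1, efficient procedures have the same limiting power curve as in the square case.

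We prove three results for orthogonal designs and polynomial sparsity. Throughout, $a_*=\sqrt{2\log(m/k)}$ and $\Phi$ is the standard normal distribution function.

- If $\|D\|_{\rm op}\le1$, a suitably tuned Split Knockoff+ has power at least $\Phi(b)-o(1)$ at $a=a_*+b$ (Theorem 1).
- On our random frames the statistical threshold is $k^{-1/4}$ when $q<1/2$. Under Assumption 1, an efficient valid selector can exceed power $\Phi(b)$ by at most $q\{1-\Phi(b)\}+o(1)$ (Theorem 2). This allowance comes from selecting everything with probability about $q$, regardless of the data.
- If one-way functions exist, the same limit and a polynomial gap hold for certain deterministic matrices and nonnegative effects (Theorem 3).

Split Knockoffs have been extended to directional errors (Cao, Sun and Yao, 2024b) and random designs (Cao et al., 2025). Li and Fithian (2021) bound the power of fixed-X knockoffs, but their bound does not concern other procedures. For $D=I$, Abraham, Castillo and Roquain (2024) identified $\Phi(b)$ as the statistical power limit. We show that their curve can persist as a computational limit where the statistical threshold is polynomially smaller.

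The closest hardness result for this model is by Tillmann, Gribonval and Pfetsch (2014): projection onto $\{\beta:\|D\beta\|_0\le k\}$ is NP-hard. That concerns exact optimization on worst-case data, and does not bound statistical error. The regression lower bounds of Zhang, Wainwright and Jordan (2014) and Gupte, Vafa and Vaikuntanathan (2024) place the difficulty in the design, which here is orthogonal. Gaps in other structured Gaussian problems follow from planted clique reductions (Brennan, Bresler and Huleihel, 2018), or are supported by low-degree bounds (Choi, Patil and Rinaldo, 2026). To our knowledge, no earlier result gives a computational lower bound on power in (1) with orthogonal design.

Several of our tools are borrowed. The use of one-way functions to separate sample complexities goes back to Decatur, Goldreich and Ron (1999). Replacing a random matrix by an indistinguishable one that loses information is the lossy-mode technique (Peikert and Waters, 2008; Goldwasser et al., 2010; Alwen et al., 2013). We apply it to grouped parity checks in the style of Tanner (1981). Theorem 3 uses circuit masking (Ishai, Sahai and Wagner, 2003), consistency of local views (Ishai et al., 2007), and the passage from noise to erasures (Duc, Dziembowski and Faust, 2014).

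### 1.1 Organization of the paper

- Section 2 fixes the setting and bounds the power of Split Knockoffs from below.
- Section 3 gives the statistical and computational limits on random frames.
- Section 4 treats deterministic transformations.
- Sections 5 and 6 discuss the scope of the results.

The deterministic construction and all proofs are in the appendices.

## 2 The Setting and the Split Knockoff Benchmark

### 2.1 Designs, Signals and Efficient Procedures

Limits are taken as $m\to\infty$, with $p\le m$ and $k\asymp m^\alpha$ for a fixed $\alpha\in(0,1)$. For each $(m,p)$ we fix a design whose rows split into $X_1$ and $X_2$, with
$$X_j^TX_j=n_jI_p,\qquad n_2=\lceil n(\log m)^{-3/4}\rceil,\qquad m\log m\le n=n_1+n_2\le m^{O(1)}.\tag{2}$$
The signal class is
$$\Theta(D,k,a)=\{\beta:\ \|D\beta\|_0=k,\ \ |(D\beta)_i|\ge a\sigma/\sqrt n\ \text{ whenever }(D\beta)_i\neq0\}.$$
Its subset with $D\beta\ge0$ is denoted $\Theta^+(D,k,a)$. We call $D$ a *Parseval frame* if $D^TD=I_p$.

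A procedure is *efficient* if it is computed by randomized circuits of size $m^{O(1)}$. Its input is an exact description of $D$, together with $y$ rounded to polynomially many bits. Anything determined by $(m,p)$ may be built into the circuit. Computational lower bounds take $\sigma=1$ as known. Guarantees for particular procedures are stated in exact arithmetic.

### 2.2 An Equivalent Sequence Model

Let $U\in\mathbb R^{m_0\times p}$ have orthonormal columns, with $m_0\le m$, and put $\theta=\sqrt n\,U\beta^*/\sigma$. From $y$ we can form independent vectors
$$z\sim\mathcal N(\sigma\theta,\sigma^2I_{m_0}),\qquad w\sim\mathcal N(0,\sigma^2I_{2m}).\tag{3}$$
To do so, take $w_0$ and $w$ from disjoint orthonormal coordinates of the regression residual. Then set $z=UX^Ty/\sqrt n+U_\perp w_0$, where $[U,U_\perp]$ is orthogonal.

Conversely, for $\sigma=1$ and an independent standard Gaussian vector $\varepsilon'$,
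$$y=XU^Tz/\sqrt n+(I_n-XX^T/n)\varepsilon'\tag{4}$$
has the law in (1). Given $z$, each coordinate of (4) is Gaussian with variance at least $\min(n_1,n_2)/n$. Polynomially many extra bits therefore reproduce the rounded $y$ with probability $1-o(1)$. We absorb this error into the $o(1)$ terms of our reductions.

### 2.3 Power of Split Knockoffs

Let $\|D\|_{\rm op}\le1$. Discard zero rows, and set $\Delta=\operatorname{diag}(\|D_i\|_2^{-2})$, where $D_i$ is the $i$th row. We run Split Knockoff+ on $\tilde D=\Delta^{1/2}D$, which defines the same hypotheses. In the notation of Cao, Sun and Yao (2024a), we use $\nu=1$, $s_i=2/(1+\Delta_{ii})$, the statistic $W^{\mathrm S\tau}$, and the constant intercept $\hat\beta=X_1^Ty_1/n_1$.

**Theorem 1 (Power of Split Knockoffs).** *Let $\|D\|_{\rm op}\le1$, $X_j^TX_j=n_jI_p$ and $n_2\ge m+p$. Then this selector is valid. Suppose also that $k\to\infty$, $a_*n_2/n\to0$ and $a_*^2n_2/n\to\infty$. For fixed $b\in\mathbb R$ and $a\ge a_*+b-o(1)$,*
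$$\inf_{\beta^*\in\Theta(D,k,a)}\mathrm{Power}\ge\Phi(b)-o(1).$$

The design (2) meets these conditions. The procedure does not use $k$, $a$ or $\sigma$.

## 3 Power Limits on Parseval Frames

Set $k=\lfloor m^\alpha\rfloor$ and
$$\kappa=\lceil e^{(\log m)^{1/3}}\rceil,\quad g=\kappa^2,\quad M=\lceil 8k/g\rceil,\quad r=Mg,\quad d=\lceil3\log_2m\rceil .$$
Let $Q$ be the least prime above $m^3$. For large $m$ we have $8k\le r\le9k$.

**Construction of $D$.**

1. Divide the rows of an $r\times m$ matrix $H$ into $M$ groups of size $g$. Each column independently picks $d$ groups uniformly with replacement, and is *attached* to them.
2. If column $j$ is attached to the group of row $i$, draw $H_{ij}$ independently and uniformly from $\{0,\dots,Q-1\}$. Otherwise put $H_{ij}=0$.
3. Draw an independent uniform $k$-subset $S$ of $[m]$. Put $x=\mathbf 1_S$ and $u=Hx$, computed over the integers.
4. Let $D$ be the orthonormal basis of
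$$V=\{\gamma\in\mathbb R^m:H\gamma\in\mathbb Ru\}=\ker H+\mathbb Rx$$
obtained from $(H,u)$ by Gaussian elimination and Gram–Schmidt.

The rational orthogonal basis before normalization is an exact description of $D$, computable in polynomial time. We have $D^TD=I_p$ and $m-p\le9k$. The parameter $\beta_a=a\sigma D^Tx/\sqrt n$ belongs to $\Theta(D,k,a)$.

**Proposition 1 (Uniqueness of the Sparse Direction).** *With probability $1-O(1/m)$, every vector of $V$ with at most $k$ nonzero entries is a multiple of $x$.*

**Assumption 1 (Quasi-polynomial LWE).** Let $\omega,c_1,\dots,c_m$ be independent and uniform in $\mathbb Z_Q^\kappa$. Let $e_1,\dots,e_m$ be independent $\mathcal N(0,\kappa)$ variables rounded to integers. Circuits of size $m^{O(1)}$ distinguish $(c_j,\langle\omega,c_j\rangle+e_j\bmod Q)_{j\le m}$ from uniform only with advantage $o(m^{-C})$ for every $C$.

This is the problem of Regev (2009), with modulus and attack size $\exp\{O(\log^3\kappa)\}$. It is commonly assumed to remain hard even when both are $\exp(\kappa^{c})$ for a small $c>0$.

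**Theorem 2 (Statistical and Computational Limits).** *Assume (2) and fix $\eta>0$. Each statement below holds with probability tending to one over $(H,S)$.*

*(a) (Exhaustive search) There is a selector, valid for every Parseval frame, whose power is at least $1-\eta$ throughout $\Theta(D,k,a)$ if $ak^{1/4}\to\infty$.*

*(b) (Statistical limit) If $ak^{1/4}\to0$, every selector valid for $D$ has power at most $2q+\eta$ at $\beta_a$.*

*(c) (Computational limit) Suppose Assumption 1 holds. Fix an efficient selector and $b\in\mathbb R$, and let $0<a\le a_*+b$. Then at $\beta_a$,*
$$\mathrm{Power}\le\Phi(b)+\{1-\Phi(b)\}\,\mathrm{FDR}+\eta.\tag{5}$$

The bound (5) is sharp at $a=a_*+b$. Select everything with probability $q-q'$, and otherwise run Split Knockoff+ at level $q'$. This selector is valid. By Theorem 1, its limiting power approaches $\Phi(b)+\{1-\Phi(b)\}q$ as $q'\downarrow0$.

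The same frames give a gap for estimation, with a sharp constant.

**Corollary 1 (Estimation).** *Assume (2) and $\sigma=1$. With probability tending to one, the minimax value of $n\mathbb E\|\hat\beta-\beta^*\|_2^2$ over $\{\|D\beta^*\|_0\le k\}$ is at most $1$. Under Assumption 1, for each efficient estimator and $\eta>0$, the maximum of this risk is at least $(2-\eta)k\log(m/k)$ with probability tending to one. Soft thresholding attains $(2+o(1))k\log(m/k)$.*

### 3.1 Case I: Unrestricted Computation

Exhaustive search finds $S$ from $D$. Selecting $S$ outright is invalid, because FDR control is also required at parameters that are not sparse. We first test whether too many entries in $S$ could be zero. The rate $k^{-1/4}$ is the familiar one for chi-square testing (Baraud, 2002). Carpentier and Verzelen (2019) study related tests of sparsity.

**Lemma 1 (Testing a Candidate Set).** *Let $v\sim\mathcal N(\mu,\varsigma^2I_k)$ and $w\sim\mathcal N(0,\varsigma^2I_{k-1})$ be independent. Put $C=1+3/\sqrt q$, assume $k-1\ge C^2$, and let bars denote coordinate averages. Define*
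$$Y=\|v-\bar v\mathbf 1\|_2^2-\Big(1-\frac C{\sqrt{k-1}}\Big)\|w\|_2^2-\frac q2k\bar v^2,$$
$$\Omega=\|\mu-\bar\mu\mathbf 1\|_2^2/\varsigma^2,\qquad \Lambda=k\bar\mu^2/\varsigma^2 .$$
*Select all $k$ coordinates if $Y\le0$, and none otherwise. Then $\mathrm{FDR}\le q$ for all $\mu$ and $\varsigma$. If $\Lambda/(\sqrt k+\Omega)\to\infty$, then $\mathbb P(Y\le0)\to1$.*

### 3.2 Case II: Efficient Procedures

The matrix $D$ depends on $S$ only through $u=Hx$. Under Assumption 1, $H$ can be replaced unnoticed by a matrix for which $u$ carries only $O(k(\log m)^{1/3})$ bits. The next lemma shows that so little advice leaves the power curve unchanged.

**Lemma 2 (Selection with Advice).** *Let $k\to\infty$, $m/k\to\infty$ and $0<a\le a_*+b+o(1)$. Let $S$ be a random $k$-subset of $[m]$ with $\mathbb P(S=A)\le(k/m)^k$ for all $A$. Let $z=a\mathbf 1_S+\xi$, with $\xi$ an independent standard Gaussian vector.*

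*Fix $K$ and $\eta>0$. Let $A_u$, $u\in\mathcal U$, be deterministic measurable maps from $\mathbb R^m$ to sets of size at most $Kk$. If $\log|\mathcal U|=o(ka_*)$, then, uniformly in these maps,*
$$\mathbb P\Big(\max_{u\in\mathcal U}|A_u(z)\cap S|>(\Phi(b)+\eta)k\Big)\to0 .$$

The grouping of rows is what brings $u$ within this budget. For a dense $H$, our count would give order $\log m$ bits per row, which is too many. For unrelated sparse rows, it would give one LWE-dimensional vector per row, which is also too many. Grouped rows have short sums and share that vector.

## 4 A Generalization to Fixed Transformations

In Theorem 2 the support is hidden in $D$, so unlimited study of $D$ would reveal it. The next result removes this feature and needs only one-way functions. In exchange, effects are nonnegative and some rows of $D$ are repeated.

**Theorem 3 (Limits under Unlimited Preprocessing).** *Suppose there is a one-way function secure against polynomial-size circuits. Fix $\alpha\in(0,1)$ and $\epsilon\in(0,1/4)$. There is a deterministic sequence $(D,k)$ with $m\to\infty$, $k\asymp m^\alpha$, rows of norm at most one, and $I_p\preceq D^TD\preceq k^{3\epsilon}I_p$, such that the following hold under (2).*

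*(a) Some valid selector has power tending to one uniformly on $\Theta^+(D,k,k^{-1/4+\epsilon})$.*

*(b) Fix an efficient selector, $b\in\mathbb R$ and $\eta>0$, and let $0<a\le a_*+b$. For all large $m$, inequality (5) holds at some $\beta^*\in\Theta^+(D,k,a)$.*

*(c) Split Knockoff+ on a subset of the rows, with its decisions copied to their repetitions, is valid. For fixed $b$, its power on $\Theta^+(D,k,a_*+b)$ is at least $\Phi(b)-o(1)$.*

Since $D$ is deterministic, the circuit in (b) may contain any polynomial amount of information about $D$, however costly to obtain.

In the construction, the nonnegative $k$-sparse vectors in $\operatorname{range}(D)$ encode runs of a pseudorandom generator. There are few possible outputs, which gives (a). The internal wires are masked so that their noisy observations can be simulated without the seed, which gives (b).

## 5 Discussion

### 5.1 Consequences for Split LASSO and Generalized LASSO

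With its other constants fixed, Proposition 6 of Cao, Sun and Yao (2024a) asks for signals of order $\sqrt{\log m/n}$ to obtain sign consistency. Sign consistency implies $\mathrm{FDR}\to0$ and $\mathrm{Power}\to1$. Under Assumption 1, inequality (5) therefore rules it out on our frames for every efficient method when $a\le a_*+O(1)$. This covers efficiently tuned Split LASSO. It also covers generalized LASSO, which keeps the constraint exact.

### 5.2 Scope of the Lower Bounds

Some hardness assumption is needed: if $\mathrm P=\mathrm{NP}$, the search in Theorem 2(a) takes polynomial time. Theorem 1 and Theorem 2(a,b) are unconditional. Part (b) uses validity at all $\beta^*$, which is the guarantee that Split Knockoff+ provides.

The computational bounds concern the matrices constructed here, and so restrict what a general-purpose method can promise. They do not cover graph differences. For those, a sparsest nonzero vector in $\operatorname{range}(D)$ comes from a minimum cut, and efficient approximate $\ell_0$ estimation is available (Fan and Guan, 2018).

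## 6 Conclusion

Adding $O(k)$ rows to an orthonormal transformation can lower the signal needed for FDR-controlled selection from $\sqrt{2\log(m/k)}$ to $k^{-1/4}$. Under quasi-polynomial LWE, efficient procedures obtain none of this gain on our examples. Split Knockoffs are then optimal among them, up to a randomization that ignores the data. It remains open whether the same sharp gap holds for a deterministic Parseval frame with effects of either sign.

## Appendix A Construction of the Fixed Transformation

Let $k_0\to\infty$. Put $R=\lceil k_0^{3\epsilon}\rceil$, let $B=2^\ell$ be the least power of two above $(Rk_0)^{(1-\alpha)/\alpha}$, and put $B'=\lceil Bk_0^\epsilon\rceil$. The integer $t$ is a constant depending only on $(\alpha,\epsilon)$, chosen in Section B.6.

**The generator.** A one-way function yields a polynomial-time pseudorandom generator that stretches its seed by one bit (Håstad et al., 1999). Iterate it on a seed of length $\rho=\lfloor k_0^{\epsilon'}\rfloor$, with $\epsilon'\in(0,1/3)$ small enough. By the usual hybrid argument, this gives
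$$G:\{0,1\}^\rho\to\{0,1\}^{k_0\ell}$$
whose output circuits of size $k_0^{O(1)}$ distinguish from uniform with advantage $o(1)$.

It has a circuit with $k_0\ell\rho^{O(1)}\le k_0^{1+\epsilon}$ NAND gates. By inserting double negations, we may assume that each wire is read by at most two gates. We may also assume that the output wires are distinct gate outputs read by no gate.

**Boolean variables.** Give each non-output wire $\mathsf w$ shares $\mathsf w_1,\dots,\mathsf w_t\in\mathbb F_2$, whose sum is its value. For an output wire, $\mathsf w_1$ is the output bit and the other shares are the constant zero.

Each gate has its own mask variables $e_{\pi\pi'}$, one for each unordered pair of distinct $\pi,\pi'\in[t]^2$. For a gate with inputs $\mathsf u,\mathsf v$ and output $\mathsf w$, impose for each $\pi=(i,j)$ the equation
$$\sum_{\pi'\ne\pi}e_{\pi\pi'}=\mathsf u_i\mathsf v_j+\mathsf w_i1\{j=1\}+1\{i=j=1\}\quad\text{in }\mathbb F_2.\tag{6}$$
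On a connected graph, prescribed vertex parities can be realized by edge variables exactly when they sum to zero. Hence the gate's equations can be solved for the masks exactly when $\mathsf w=1+\mathsf u\mathsf v$.

**Blocks.** The coordinates of $\mathbb R^{m_0}$ come in two kinds of blocks.

- There are $k_0$ *main* blocks. The $j$th has $B$ coordinates, labelled by the assignments to the $j$th group of $\ell$ output bits.
- There are $N=O(k_0^{1+\epsilon})$ *auxiliary* blocks, one per equation (6). The labels of a block are the satisfying assignments to the variables in its equation, so there are at most $2^{t^2+2}$. Each label occupies $B'$ coordinates.

**The matrix.** Define a subspace $V\subseteq\mathbb R^{m_0}$ by two kinds of linear constraints:

1. All blocks have the same coordinate sum.
2. If two blocks share a Boolean variable, the sums over their coordinates whose labels set it to one are equal.

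Let $U$ be an orthonormal basis of $V$. Form $D$ by listing each main row of $U$ a total of $R$ times and each auxiliary row once. Set $k=Rk_0+N$.

There are $O(k_0^{1+2\epsilon}B)=o(Rk_0B)$ auxiliary rows. Thus
$$k\sim Rk_0,\qquad m\sim Rk_0B,\qquad k\asymp m^\alpha,\qquad a_*=\sqrt{2\log B}+o(1).$$
The rows have norm at most one, and $I_p\preceq D^TD\preceq RI_p\preceq k^{3\epsilon}I_p$ for large $k_0$.

**Proposition A.1 (Nonnegative Sparse Vectors).** *If $D\beta\ge0$ and $\|D\beta\|_0=k$, then $U\beta$ has exactly one nonzero entry in each block. These entries are equal, and the main labels spell an output of $G$. Conversely, take any solution of all the equations (6), and choose one coordinate with the corresponding label in each block. The indicator of these coordinates lies in $V$.*

*Proof.* The common block sum is positive, so each block has a nonzero entry. This already accounts for $k$ nonzero entries of $D\beta$. Hence each block has exactly one, equal to the common sum. Constraint 2 makes the labels consistent, and (6) makes every gate correct. The converse is immediate from the two constraints. ∎

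## Appendix B Proofs

### B.1 Proof of Theorem 1

We use three facts from Cao, Sun and Yao (2024a, Proposition A.1, Theorem 1 and Section 3.1), specialized to $\nu=1$ and $X_2^TX_2=n_2I_p$.

- A Split Knockoff copy exists if $n_2\ge m+p$ and $0\preceq\operatorname{diag}(s)\preceq2C_1$. Here $C_1=I-\tilde D(I+\tilde D^T\tilde D)^{-1}\tilde D^T=(I+\tilde D\tilde D^T)^{-1}$.
- The resulting Split Knockoff+ selector is valid.
- For a constant intercept, the feature and knockoff paths are soft thresholdings of $\tilde D\hat\beta$ and $\tilde D\hat\beta+\zeta$. The vector $\zeta$ is independent of $\hat\beta$, with
$$\zeta_i\sim\mathcal N\big(-s_i(\tilde D\beta^*)_i,\ \sigma^2s_i(2-s_i)/n_2\big).$$

Since $\tilde D\tilde D^T\preceq\Delta$, our choice of $s$ is admissible, which proves validity. Since $2-s_i=s_i\Delta_{ii}$, the standardized mean of $\zeta_i$ is $-\sqrt{n_2}\gamma_i^*/\sigma$.

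Put $v=\sqrt{n_1}\tilde D\hat\beta/\sigma$. By the third fact, $W^{\mathrm S\tau}$ is almost surely a common positive multiple of
$$W_i=-|v_i|\operatorname{sign}(v_i\zeta_i).$$
Each $v_i$ has unit variance. For a nonnull, its mean has the sign of $\gamma_i^*$ and magnitude at least $a\sqrt{n_1/n}\ge a_*+b-o(1)$. Also $a\sqrt{n_2/n}\to\infty$. Hence, uniformly over nonnulls,
$$\mathbb P(W_i<0)=o(1),\qquad \mathbb P(W_i\ge a_*)\ge\Phi(b)-o(1).$$

Let $N_+$ count the nonnulls with $W_i\ge a_*$, and let $N_-$ count all indices with $W_i\le-a_*$. Then $\mathbb EN_-\le2m\Phi(-a_*)+o(k)=o(k)$.

If $1+N_-\le qN_+$, the threshold rule selects all $N_+$ of these nonnulls. So in every case
$$|\hat S\cap S_1|\ge N_+-(1+N_-)/q .$$
Taking expectations finishes the proof. ∎

### B.2 Proof of Proposition 1

It suffices to show that any $2k$ columns of $H$ are linearly independent over $\mathbb R$. Indeed, a $k$-sparse $\gamma\in V$ gives a $2k$-sparse vector $\gamma-cx\in\ker H$ for some $c$.

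First we show that every set $T$ of $j\le2k$ columns is attached to at least $2j/g$ groups, and so to at least $2j$ rows. Otherwise, all $dj$ picks of $T$ lie in some set of $h=\lceil2j/g\rceil-1$ groups. Here $h\le j$ and $h/M\le1/2$. The probability that this happens for some $T$ is at most
$$\sum_{j\ge1}m^jM^j2^{-dj}=O(1/m).$$

Condition on attachments with this property. Suppose $T$ is a minimal dependent set of $j\le2k$ columns. Then some set $I$ of $j-1$ rows determines the kernel vector of these columns up to scale, and that vector has no zero entry.

Fix $T$ and $I$, and condition on the rows in $I$. At least $j+1$ other rows have a uniform entry in $T$. Independently, each annihilates the kernel vector with probability at most $1/Q$. The total probability is therefore at most
$$\sum_{j\ge1}m^jr^{j-1}Q^{-j-1}=O(1/m).\qquad∎$$

### B.3 Proof of Supporting Lemmas

**Proof of Lemma 1.** By scaling, take $\varsigma=1$, and put $f=k-1$. The three terms of $Y$ are independent scaled chi-square variables. Hence
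$$\mathbb EY=\Omega+C\sqrt f-\tfrac q2(\Lambda+1),\qquad \operatorname{Var}Y\le5f+4\Omega+q^2\Lambda .$$

If at most $qk$ entries of $\mu$ vanish, the false discovery proportion is at most $q$. Otherwise $\Omega\ge q\Lambda$, and Chebyshev's inequality gives
$$\mathbb P(Y\le0)\le\frac{5f+5\Omega}{\{\Omega/2+(C-1)\sqrt f\}^2}\le\frac5{(C-1)^2}+\frac5{2(C-1)\sqrt f}\le\frac{7.5}{(C-1)^2}<q .$$

If $\Lambda/(\sqrt k+\Omega)\to\infty$, then $\mathbb EY\sim-q\Lambda/2$ and $\operatorname{Var}Y=o(\Lambda^2)$. So $\mathbb P(Y\le0)\to1$. ∎

**Proof of Lemma 2.** Assume $\eta\le1$. Choose $\delta>0$ with $\Phi(b+\delta)<\Phi(b)+\eta/2$, and put $\tau=a_*-\delta$ and $h=\lceil\eta k/2\rceil$.

The number of $j\in S$ with $z_j>\tau$ is $\mathrm{Bin}(k,\Phi(a-\tau))$. It is at most $(\Phi(b)+\eta/2)k$ with probability tending to one. It remains to bound the probability of the event $E_u$ that $A_u(z)\cap S$ contains an $h$-set $J$ with $z_j\le\tau$ for all $j\in J$.

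Write $P_A=\mathcal N(a\mathbf 1_A,I_m)$. If $J\subseteq A$ and $z_j\le\tau$ on $J$, then
$$\frac{dP_A}{dP_{A\setminus J}}(z)=\prod_{j\in J}e^{az_j-a^2/2}\le e^{h\tau^2/2}.$$
Summing over $A$ and $J$, and writing $A'=A\setminus J$, gives
$$\mathbb P(E_u)\le\Big(\frac km\Big)^ke^{h\tau^2/2}\sum_{|A'|=k-h}\mathbb E_{A'}\binom{|A_u(z)|}h\le\Big(\frac km\Big)^ke^{h\tau^2/2}\binom m{k-h}2^{Kk}.$$
Since $\binom m{k-h}\le e^k(m/k)^{k-h}$ and $k/m=e^{-a_*^2/2}$,
$$\mathbb P(E_u)\le\exp\{(K+1)k-h(\delta a_*-\delta^2/2)\}.$$
A union bound over $\mathcal U$ finishes the proof. ∎

### B.4 Proof of Theorem 2

We use (3) and (4) with $U=D$.

**Part (a).** Let $A$ be the support of a sparsest nonzero vector in $\operatorname{range}(D)$, chosen without looking at $y$. Apply Lemma 1 to $z_A$ and $|A|-1$ coordinates of $w$. If $|A|-1<C^2$, select nothing. This selector is valid.

On the event of Proposition 1 we have $A=S$, and every $\beta^*\in\Theta(D,k,a)$ has $\theta=cx$ with $|c|\ge a$. Thus $\Omega=0$ and $\Lambda\ge ka^2\gg\sqrt k$, and Lemma 1 gives the power.

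**Part (b).** Take $\sigma=1$ and a small fixed $\eta_0>0$.

*Step 1: a well-conditioned subset.* The projection $I-DD^T$ is dominated by the projection onto the row space of $H$. The latter has trace at most $r=o(m)$ and is independent of $S$. By Markov's inequality, $\|D_S\|_F^2=(1-o(1))k$ with probability tending to one. Condition on such a $(H,S)$.

We use the restricted invertibility theorem of Spielman and Srivastava (2012). For a matrix $L$ with $k$ columns and $0<c<1$, it gives at least $\lfloor c^2\|L\|_F^2/\|L\|_{\rm op}^2\rfloor$ columns whose Gram matrix has least eigenvalue at least $(1-c)^2\|L\|_F^2/k$.

With $L=D_S^T$ and $c=1-\eta_0/3$, we obtain $T\subseteq S$ such that
$$|T|\ge(1-\eta_0)k,\qquad \|\Gamma\|_{\rm op}\le10/\eta_0^2,\qquad\text{where }\Gamma=(D_TD_T^T)^{-1}.$$

*Step 2: an indistinguishable mixture.* For $i\in T$, independently let $\delta_i=-a$ with probability $1-\eta_0$, and $\delta_i=a(1-\eta_0)/\eta_0$ otherwise. These variables are centered and bounded by $a/\eta_0$. Put
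$$\beta^\delta=\beta_a+D_T^T\Gamma\delta/\sqrt n .$$
Then $(D\beta^\delta)_i=(a+\delta_i)/\sqrt n$ on $T$. With probability tending to one, $\beta^\delta$ has at most $3\eta_0k$ nonnulls in $S$.

Let $\delta'$ be an independent copy of $\delta$. By Hoeffding's lemma, the chi-square divergence of the mixture from the law under $\beta_a$ satisfies
$$1+\chi^2=\mathbb E\exp(\delta^T\Gamma\delta')\le\exp\{k\|\Gamma\|_{\rm op}^2(a/\eta_0)^4/2\}\to1 .$$
So the two laws are at total variation distance $o(1)$.

*Step 3: validity under both laws.* Let $J=|\hat S\cap S|$. Validity at $\beta_a$ and under the mixture gives, with expectations under $\beta_a$,
$$\mathbb E\frac{|\hat S|-J}{|\hat S|\vee1}\le q,\qquad \mathbb E\frac{(J-3\eta_0k)_+}{|\hat S|\vee1}\le q+o(1).$$
When $J>3\eta_0k$, the two fractions sum to
$$1-3\eta_0k/|\hat S|\ \ge\ (J-3\eta_0k)/J\ \ge\ J/k-3\eta_0 .$$
Otherwise their sum is trivially at least $J/k-3\eta_0$. Hence $\mathrm{Power}\le2q+3\eta_0+o(1)$, and we take $\eta_0<\eta/3$.

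**Part (c).** Fix an integer $K$ and $\eta_0>0$. Define the event
$$\mathcal E=\{|\hat S|\le Kk,\ \ |\hat S\cap S_1|>(\Phi(b)+\eta_0)k\}.$$
We show that $\mathbb P(\mathcal E)\to0$, where the probability includes the draw of $(H,S)$.

*Step 1: replacing $H$.* In a second experiment, replace each attached entry by
$$H_{ij}=\langle\omega_i,c_j\rangle+e_{ij}\bmod Q\ \in\{0,\dots,Q-1\}.$$
Here the $\omega_i$ and $c_j$ are independent and uniform in $\mathbb Z_Q^\kappa$, and the $e_{ij}$ are independent errors as in Assumption 1.

Replacing one row at a time shows that the full $r\times m$ array of such entries is indistinguishable from uniform, at the cost of a factor $r\le m$ in advantage. Given either array, a polynomial-size circuit can:

- sample the attachments and $S$, and compute $D$;
- form $y$ from $z=ax+\xi$ by (4);
- run the selector and check $\mathcal E$.

Thus $\mathbb P(\mathcal E)$ differs by $o(1)$ between the two experiments. We now work in the second.

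*Step 2: counting the values of $u$.* Put $L=dg$. The number of elements of $S$ attached to a given group is binomial with mean at most $dk/M\le L/8$. So all these numbers are at most $L$, except with probability $M(e/8)^L=o(1)$. Also $\max|e_{ij}|\le\kappa$, except with probability $2rme^{-\kappa/2}=o(1)$.

Condition on the attachments and on $(\omega_i,c_j,e_{ij})$, with errors bounded by $\kappa$. Let $\mathcal U$ be the set of values $H\mathbf 1_A$, over $k$-sets $A$ with at most $L$ elements attached to each group.

For a row $i$, let $\sum'$ run over the elements of $A$ attached to its group. The integer $(H\mathbf 1_A)_i$ is determined by:

- the vector $\sum'c_j\in\mathbb Z_Q^\kappa$, which is common to the whole group;
- the integer $\sum'e_{ij}\in[-L\kappa,L\kappa]$;
- the quotient $\lfloor(H\mathbf 1_A)_i/Q\rfloor\in\{0,\dots,L-1\}$.

Since $M\kappa=r/\kappa$,
$$\log|\mathcal U|\le M\kappa\log Q+r\log(3L^2\kappa)=O\big(k(\log m)^{1/3}\big)=o(ka_*).$$

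*Step 3: applying Lemma 2.* Condition also on $\varepsilon'$ and the selector's random bits. The pair $(S,\xi)$ keeps its original law, and $\mathbb P(S=A)=\binom mk^{-1}\le(k/m)^k$.

For $u\in\mathcal U$, let $A_u(z)$ be the selector's output on the matrix built from $(H,u)$ and the response (4). Replace it by the empty set if it has more than $Kk$ elements. On $\mathcal E\cap\{Hx\in\mathcal U\}$ we have $\hat S=A_{Hx}(z)$. Lemma 2 therefore gives $\mathbb P(\mathcal E)\to0$.

*Step 4: from $\mathcal E$ to power.* Return to the original experiment. By Markov's inequality, $\mathbb P(\mathcal E\mid H,S)\le\eta_0$ with probability tending to one. Fix such a pair, and let $\pi=\mathbb P(|\hat S|>Kk\mid H,S)$.

We have $\mathrm{FDR}\ge(1-1/K)\pi$, so $\pi\le\mathrm{FDR}+1/K$. Hence
$$\mathrm{Power}\le\pi+(1-\pi)\Phi(b)+2\eta_0\le\Phi(b)+\{1-\Phi(b)\}\mathrm{FDR}+1/K+2\eta_0 .$$
Choose $K$ and $\eta_0$ with $1/K+2\eta_0\le\eta$. ∎

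### B.5 Proof of Corollary 1

On the event of Proposition 1 the parameter set is a line, and projecting onto it has risk $1$.

Soft thresholding $z$ at $a_*$ has risk at most $1+a_*^2$ at each nonnull and $e^{-a_*^2/2}=k/m$ at each null. Applying $D^T$ does not increase the error. The total risk is therefore at most $k(2+a_*^2)$.

For the lower bound, fix a small $\eta_0>0$ and a large integer $K$. Take $a=a_*+b$ with $\Phi(b)\le\eta_0$. Let $\hat\theta$ approximate $\sqrt nD\hat\beta$ to Euclidean error $o(1)$, and let $\hat S$ index its $Kk$ largest entries in absolute value. This selector is efficient.

By Steps 1–3 above, $|\hat S\cap S|\le2\eta_0k$ with probability tending to one. On that event, with $h=\min_{i\in\hat S}|\hat\theta_i|$,
$$\|\hat\theta-ax\|_2^2\ge(K-1)kh^2+(1-2\eta_0)k(a-h)_+^2\ge(1-2\eta_0)(1-1/K)ka^2 .$$
Now $D$ is an isometry and $a^2\sim2\log(m/k)$. Conditioning on $(H,S)$ as in Step 4 gives the claim. ∎

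### B.6 Proof of Theorem 3

Let $S$ denote the support of $\theta$ within the main blocks.

**Part (a).** Let $w'$ consist of $m_0$ coordinates of $w$ in (3). The vectors $z^\pm=z\pm w'$ are independent, with covariance $2\sigma^2I$.

Among the at most $2^\rho$ sets of main coordinates that spell an output of $G$, let $A$ maximize $\sum_{j\in A}z_j^+$. Apply Lemma 1 to $z_A^-$, using other coordinates of $\sqrt2w$ as the reference noise. If the test passes, select all $R$ copies of each row in $A$. Conditioning on $z^+$ shows that this selector is valid.

For $\beta^*\in\Theta^+(D,k,k^{-1/4+\epsilon})$, Proposition A.1 shows that $S$ is one of the candidates and that $\theta=c\mathbf 1_S$ on the main blocks. Here $c^2\sqrt{k_0}\to\infty$, because $k_0\gtrsim k^{1-3\epsilon}$.

A candidate $A'$ scores at least as high as $S$ with probability at most $\exp(-c^2|A'\setminus S|/8)$. Hence, except with probability $(2/e)^\rho$,
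$$c^2|A\setminus S|\le8\rho .$$
On this event $|A\setminus S|=o(k_0)$, $\Omega\le4\rho=o(\sqrt{k_0})$ and $\Lambda\sim k_0c^2/2\gg\sqrt{k_0}$. So the test passes with probability tending to one, and we select $(1-o(1))Rk_0\sim k$ nonnulls.

**Part (b).** Draw the signal as follows.

1. Take a uniform seed and evaluate the circuit.
2. Share each non-output wire uniformly and independently, subject to its value.
3. For each gate, choose its masks uniformly among the solutions of (6).
4. In each block, choose a uniform coordinate with the resulting label.

Put $\theta=a$ at the chosen coordinates and $\theta=0$ elsewhere. By Proposition A.1, the corresponding $\beta^*$ lies in $\Theta^+(D,k,a)$.

*Step 1: noise erases most auxiliary labels.* Let $P_l$ be the law of $z$ on an auxiliary block with label $l$. Its likelihood ratio against pure noise is an average of $B'$ independent variables $e^{a\xi_j-a^2/2}$.

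Truncate these variables to $\xi_j\le\tau$, where $\tau^2/2=\log B+(\epsilon/2)\log k_0$. The discarded part has mean $\Phi(a-\tau)$. The retained part has second moment at most $e^{\tau^2/2}$. So the total variation distance from pure noise is at most
$$2\Phi(a-\tau)+(e^{\tau^2/2}/B')^{1/2}\le k_0^{-c_0}$$
for large $k_0$, with $c_0=c_0(\alpha,\epsilon)>0$. Here we used $\log B\asymp\log k_0$, which gives $\tau-a\gtrsim\sqrt{\log k_0}$. Fix $t\ge\max(6,12/c_0)$.

The pointwise minimum of the densities of the $P_l$ has mass at least $1-\delta$, where $\delta=2^{t^2+2}k_0^{-c_0}$. Therefore
$$P_l=(1-\delta)\Pi+\delta\Pi_l$$
for probability laws $\Pi$ and $\Pi_l$, with $\Pi$ not depending on $l$. Call a block *exposed* when its observation comes from the second component. Exposures are independent of each other and of the labels.

With probability tending to one, the exposure pattern has two properties:

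- Each gate has fewer than $t/6$ exposed blocks. This fails with probability at most $k_0^{1+\epsilon}2^{t^2}\delta^{t/6}=o(1)$.
- At most $k_0$ output gates have an exposed block. By Markov's inequality, this fails with probability at most $\ell t^2\delta=o(1)$.

We condition on these properties from now on.

*Step 2: simulating the exposed labels.* A non-output wire meets at most three gates, and each block contains at most two of its shares. So fewer than $t$ of its shares are exposed. The exposed shares of all such wires are therefore independent uniform bits, independent of the seed.

Given all shares, the masks appearing in a gate's exposed blocks are uniform among the solutions of the exposed equations. To see this, fix any such solution. The remaining equations prescribe vertex parities on the complete graph of unexposed blocks, which is nonempty. These parities sum to zero, so the solution extends. Restriction to the exposed masks is thus a surjective affine map, and it preserves uniformity.

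The exposed labels can therefore be sampled by Gaussian elimination from at most $k_0$ output bits, without the seed. Let $\mathcal R$ consist of the exposure pattern, the random bits for this sampling, and, for every block, one draw from $\Pi$ and from each $\Pi_l$. Then $\mathcal R$ is independent of the generator's output $\mathsf x$. The auxiliary observations can be realized as a polynomial-time function of $\mathcal R$ and of at most $k_0$ bits of $\mathsf x$, at positions fixed by $\mathcal R$.

*Step 3: replacing the output by uniform bits.* Fix $K$ and $\eta_0>0$. Given any $\mathsf x\in\{0,1\}^{k_0\ell}$, let $S$ be the main coordinates that spell it. Generate the main observations as $a\mathbf 1_S+\xi$ and the auxiliary ones by Step 2. Then form $y$ by (4) and run the selector.

If $|\hat S|\le Kk$, let $A$ be the set of main coordinates with at least $\eta_0R$ selected copies. Otherwise let $A=\emptyset$. In both cases $|A|\le2Kk_0/\eta_0$ for large $k_0$.

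Suppose first that $\mathsf x$ is uniform. Each possible $S$ then has probability $B^{-k_0}$. Given $\mathcal R$, $\varepsilon'$ and the selector's random bits, $A$ is one of at most $2^{k_0}$ functions of the main observations. Lemma 2, with $(k_0B,k_0)$ in place of $(m,k)$, gives
$$\mathbb P\big(|A\cap S|>(\Phi(b)+\eta_0)k_0\big)\to0.\tag{7}$$

Equation (7) also holds when $\mathsf x$ is the output of $G$. Otherwise, by averaging, we could fix a value of $\mathcal R$, rounded to polynomially many bits, for which the two probabilities differ by a constant. Building that value and $U$ into a circuit would distinguish $G$ from uniform.

*Step 4: conclusion.* Outside the event in (7), if $|\hat S|\le Kk$ and $k_0$ is large, then
$$|\hat S\cap S_1|\le R|A\cap S|+\eta_0Rk_0+N\le(\Phi(b)+3\eta_0)k .$$
So the event $\mathcal E$ of Section B.4, with $3\eta_0$ in place of $\eta_0$, has probability $o(1)$ on average over the signal. It therefore has probability $o(1)$ at some $\beta^*\in\Theta^+(D,k,a)$. The calculation in Step 4 of Theorem 2(c) now gives (5).

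**Part (c).** The $k_0B$ main rows of $U$ form a matrix of operator norm at most one. On $\Theta^+(D,k,a_*+b)$ it has $k_0$ nonnulls, each of strength at least $\sqrt{2\log B}+b-o(1)$. Apply Theorem 1 to this matrix.

Copying each decision $R$ times leaves the false discovery proportion unchanged. It multiplies the power by $Rk_0/k$, which tends to one. ∎
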